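\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{hyp}[theo]{Assumption}
\newtheorem{hyps}[theo]{Assumptions}
\newtheorem{rem}[theo]{Remark}
\newenvironment{proof}{\par\noindent\textbf{Proof.}\ }{\hfill$\Box$\par\medskip}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{An elementary proof of the limit theorem for recursive kernel estimators\\ of the jump rate of piecewise-deterministic Markov processes}
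\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The jump rate of a piecewise-deterministic Markov process can be estimated from one long trajectory by a ratio of recursive kernel estimators. Aza\"is and Muller-Gueudin obtained the strong consistency and the joint asymptotic normality of these estimators from limit theorems for vector martingales, Harris chains and Lipschitz mixing models. We give a short proof that needs none of these tools. One inequality compares the characteristic function of each estimator with that of a sum of independent variables, and both conclusions follow from it. The proof covers every dimension and the whole range of bandwidths, under weaker assumptions. We also correct the formulation of the mixing condition and a constant in the limit variance.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

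\section{Introduction}

A piecewise-deterministic Markov process (PDMP), in the sense of Davis \cite{Dav}, moves along a flow $\Phi$ and jumps from time to time. A jump is either spontaneous, with a state-dependent rate $\lambda$, or forced by the boundary of the state space, and the new position is drawn from a kernel $\cQ$. Such processes describe cell division, data transmission or crack growth. In these applications the flow is often known, and one wants to recover $\lambda$ from the post-jump locations $Z_j$ and the inter-jumping times $S_{j+1}$ of a single trajectory.

\smallskip

Several nonparametric methods are available. In dimension one, Krell \cite{Kre} and Krell and Schmisser \cite{KS} bound the quadratic error of quotient estimators. On a general metric space, Aza\"is, Dufour and G\'egout-Petit \cite{ADG} estimate the conditional density of the inter-jumping times. For processes on $\R^d$ with forced jumps, Aza\"is and Muller-Gueudin \cite{AMG} introduce three recursive kernel estimators. Their main result \cite[Theorem 3.3]{AMG} is a strong law and a central limit theorem for this triple, on which their optimal choice of an estimator of $\lambda$ is based.

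\smallskip

The proof in \cite{AMG} develops the martingale method of \cite{Aza}. The error is split into a three-dimensional martingale and twelve remainder terms, and the six entries of the predictable bracket are studied. Four limit theorems for dependent variables are then invoked: the ergodic theorem for Harris chains, the strong law and the central limit theorem for vector martingales, and an almost sure rate of convergence for Lipschitz mixing models \cite[Theorem 6.3.17]{Duf}. More recently, Aza\"is and Denis \cite{AD} have used the same tools for other estimators of $\lambda$. We know of no other proof of the theorem.

\smallskip

In this article we reduce the theorem to the case of independent observations. There are two steps. First, the difference $h$ of two transition densities of $(Z_j)$ is a Lipschitz function, so the mixing condition can be applied \emph{to $h$ itself}. This bounds $\int h^2$ and shows that the chain forgets its past geometrically fast on square integrable test functions (Proposition \ref{prop:forget}). Second, two telescoping sums and the Cauchy--Schwarz inequality show that making the summands of an estimator independent changes its characteristic function at $u$ by a small multiple of $u^2$ (Proposition \ref{prop:compare}). At the Gaussian scale, this is the central limit theorem. As $u\to0$, it is a variance bound, which gives the strong law because the summands are nonnegative. The three estimators are treated by one scalar argument. The only limit theorems we quote are the Borel--Cantelli lemma, L\'evy's continuity theorem, Slutsky's lemma and the central limit theorem for bounded independent variables.

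\smallskip

The ingredients have antecedents. Proposition \ref{prop:compare} has the form of Newman's inequality for associated variables \cite{New}. Its telescoping sums come from the Lindeberg method for dependent sequences, developed by Rio \cite{Rio} and applied to kernel estimators by Coulon-Prieur and Doukhan \cite{CD}. The closest version is that of Bardet, Doukhan, Lang and Ragache \cite[Lemma 3 and Proposition 4.2]{BDLR}, who use characteristic functions to study non-recursive density estimators of stationary sequences. That regularity turns Wasserstein bounds into bounds in stronger norms is also known, see \cite{CW,MS}. The passage from variances to the strong law for nonnegative variables is classical, see Etemadi \cite{Ete}. Our contribution is the combination of these ideas into a complete short proof.

\smallskip

Two points of the printed statement need attention. Read literally, the mixing condition of \cite{AMG} cannot be satisfied by a kernel with a density. We work under a consequence of it which can be satisfied, and which covers its natural reading (Remark \ref{rem:mixing}). Moreover, a constant depending on the initial bandwidths is missing from the limit variance (Remark \ref{rem:variance}).

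\smallskip

Section \ref{sec:2} describes the model and the assumptions. Section \ref{sec:3} states the theorem and its consequence for the jump rate. The two steps of the proof are carried out in Appendices \ref{app:A} and \ref{app:B}.

\section{Problem formulation}
\label{sec:2}

We recall the framework of \cite{AMG} and keep most of its notation.

\paragraph{List of notations:} The Euclidean norm is $|\cdot|$, and $B_p(x,r)$ is the open ball of $\R^p$ with center $x$ and radius $r$. For a function $g$, we write $[g]_{Lip}$ for its Lipschitz constant, $\|g\|_\infty$ for its sup-norm and $\|g\|_2$ for its $L^2$-norm with respect to the Lebesgue measure. For complex random variables, $\Cov(A,B)=\E[AB]-\E[A]\,\E[B]$, so that $|\Cov(A,B)|^2\leq\E|A|^2\,\E|B|^2$.

\subsection{Definition and notation}

The state space is an open set $E\subset\R^d$. We are given a flow $\Phi$, a jump rate $\lambda\geq0$ and, for each $z\in\overline E$, a probability density $\cQ(z,\cdot)$ on $E$. Let $t^+(z)=\inf\{s>0:\Phi(z,s)\in\partial E\}$. Starting from $z\in E$, the time until the next jump has the distribution $\cS(z,\cdot)$ with survival function
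$$G(z,s)=\cS(z,(s,+\infty))=\exp\left(-\int_0^s\lambda(\Phi(z,r))\,\ud r\right)\mathbf{1}_{\{s<t^+(z)\}}.$$
It has the density $f(z,s)=\lambda(\Phi(z,s))\,G(z,s)$ on $(0,t^+(z))$, and possibly an atom at $t^+(z)$, which accounts for the forced jumps. We denote by $\mathring F$ the interior in $\R^{d+1}$ of $F=\{(z,s):z\in E,\ 0\leq s\leq t^+(z)\}$.

\smallskip

Let $\FF_j=\sigma(Z_0,S_1,Z_1,\dots,S_j,Z_j)$, where the law of $Z_0$ is arbitrary. Given $\FF_j$, the time $S_{j+1}$ has law $\cS(Z_j,\cdot)$. Given $\FF_j$ and $S_{j+1}$, the location $Z_{j+1}$ has density $\cQ(\Phi(Z_j,S_{j+1}),\cdot)$. Thus $(Z_j)$ is a Markov chain with respect to $(\FF_j)$, with transition density
\begin{equation}\label{eq:P}
\cP(z,y)=\int\cQ(\Phi(z,s),y)\,\cS(z,\ud s).
\end{equation}
We write $\cP g(z)=\int_E g(y)\cP(z,y)\,\ud y$, and $\nu_j$ for the law of $Z_j$. A distribution and its density are denoted by the same symbol.

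\subsection{Assumptions}

The first two assumptions are taken from \cite[Assumptions 2.1 and 2.3]{AMG}.

\begin{hyp}\label{hyp:ergo}
For every deterministic starting point, $\nu_j$ converges in total variation to one and the same distribution $\nu_\infty$ on $E$.
\end{hyp}

\begin{hyps}\label{hyp:reg}
The density $\cQ$ is bounded, and there is a constant $L$ such that:
\begin{itemize}
\item $\cQ(z,\cdot)$ is $L$-Lipschitz on $E$ for every $z\in\overline E$.
\item For all $z,z'\in E$ and $s,s'\in(0,t^+(z)\wedge t^+(z'))$,
$$|f(z,s)-f(z',s')|\leq L(|z-z'|+|s-s'|)\qquad\text{and}\qquad|G(z,s)-G(z',s)|\leq L|z-z'|.$$
\end{itemize}
\end{hyps}

\begin{rem}\label{rem:density}
Passing to the limit in $\nu_{j+1}=\nu_j\cP$ gives $\nu_\infty=\nu_\infty\cP$. As in \cite{AMG}, the density of $\nu_\infty$ is taken to be $\nu_\infty(y)=\int\cP(z,y)\,\nu_\infty(\ud z)$. By \eqref{eq:P}, the densities $\nu_\infty$, $\nu_j$ and $\cP^j(z,\cdot)$, $j\geq1$, are mixtures of the densities $\cQ(z',\cdot)$. They are therefore $L$-Lipschitz on $E$ and bounded by $\|\cQ\|_\infty$.
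\end{rem}

The last assumption is the mixing condition. It says that $\cP$ is a contraction for the Wasserstein distance of order one.

\begin{hyp}\label{hyp:mix}
Each $\cP(z,\cdot)$ has a finite first moment, and there is $\rho\in(0,1)$ such that $[\cP h]_{Lip}\leq\rho\,[h]_{Lip}$ for every Lipschitz function $h:E\to\R$.
\end{hyp}

\begin{rem}\label{rem:mixing}
The condition in \cite[Assumptions 2.4]{AMG} is that, for some $a_1\geq1$ and $a_2<1$,
\begin{equation}\label{eq:coupling}
\forall\,z,z'\in E,\quad\int|y-y'|^{a_1}\,\pi_{z,z'}(\ud y,\ud y')\leq a_2|z-z'|^{a_1},
\end{equation}
with $\pi_{z,z'}=\cP(z,\cdot)\otimes\cP(z',\cdot)$. It implies Assumption \ref{hyp:mix}: the moment is finite by Fubini's theorem, and Jensen's inequality gives
$$|\cP h(z)-\cP h(z')|\leq[h]_{Lip}\int|y-y'|\,\pi_{z,z'}(\ud y,\ud y')\leq a_2^{1/a_1}[h]_{Lip}|z-z'|.$$
However, for $z=z'$ the product form forces $\cP(z,\cdot)$ to be a Dirac mass, which contradicts \eqref{eq:P}. We make no use of this contradiction. The natural reading of \eqref{eq:coupling} is a contraction in the Wasserstein space of order $a_1$: the laws $\cP(z,\cdot)$ have moments of order $a_1$, and $\pi_{z,z'}$ is some coupling of them. The same display shows that Assumption \ref{hyp:mix} holds in that case too.

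Our assumptions are compatible. For instance, they hold with $\rho=1/2$ when $E=\R^d$, $\Phi(z,s)=e^{-s}z$, $\lambda=1$ and $\cQ(z,\cdot)=\mathcal N(z,I_d)$.
\end{rem}

\section{Estimation procedure}
\label{sec:3}

\subsection{Inference for the inter-jumping times}

Let $v_j=v_0(j+1)^{-\alpha}$ and $w_j=w_0(j+1)^{-\beta}$. For $(x,t)\in\mathring F$, the estimators of \cite{AMG} are
\begin{align*}
\widehat{\mathcal F}^n(x,t)&=\frac1n\sum_{j=0}^{n-1}\frac{1}{v_j^dw_j}\,\K_d\left(\frac{Z_j-x}{v_j}\right)\K_1\left(\frac{S_{j+1}-t}{w_j}\right),\\
\widehat{\mathcal G}^n(x,t)&=\frac1n\sum_{j=0}^{n-1}\frac{1}{v_j^d}\,\K_d\left(\frac{Z_j-x}{v_j}\right)\mathbf 1_{\{S_{j+1}>t\}},\\
\widehat\nu^n_\infty(x)&=\frac1n\sum_{j=0}^{n-1}\frac{1}{v_j^d}\,\K_d\left(\frac{Z_j-x}{v_j}\right).
\end{align*}

\begin{hyps}\label{hyp:kernel}
For $p\in\{1,d\}$, the kernel $\K_p$ is a bounded probability density on $\R^p$ with support in $B_p(0,\delta)$. We set $\tau_p^2=\|\K_p\|_2^2$.
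\end{hyps}

\noindent
The admissible exponents are those of \cite{AMG}, namely
$$\mathcal A=\left\{(\alpha,\beta)~:~\alpha>0,\ \beta>0,\ \alpha d+\beta<1,\ \alpha d+\beta+2\min(\alpha,\beta)>1\right\}.$$

\begin{theo}\label{theo:main}
Suppose that Assumptions \ref{hyp:ergo}, \ref{hyp:reg}, \ref{hyp:mix} and \ref{hyp:kernel} hold. Let $(x,t)\in\mathring F$, $(\alpha,\beta)\in\mathcal A$ and $v_0,w_0>0$. Then the error
$$\mathcal E_n=
\begin{bmatrix}\widehat{\mathcal F}^n(x,t)\\ \widehat{\mathcal G}^n(x,t)\\ \widehat\nu^n_\infty(x)\end{bmatrix}
-\begin{bmatrix}\nu_\infty(x)f(x,t)\\ \nu_\infty(x)G(x,t)\\ \nu_\infty(x)\end{bmatrix}$$
satisfies
$$\mathcal E_n\stackrel{a.s.}{\longrightarrow}0_3\qquad\text{and}\qquad n^{\frac{1-\alpha d-\beta}{2}}\,\mathcal E_n\stackrel{d}{\longrightarrow}\mathcal N(0_3,\Sigma),$$
where all the entries of $\Sigma$ vanish except possibly
\begin{equation}\label{eq:sigma}
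\Sigma_{11}=\frac{\tau_1^2\,\tau_d^2\,\nu_\infty(x)f(x,t)}{v_0^d\,w_0\,(1+\alpha d+\beta)}.
\end{equation}
\end{theo}
\begin{proof}
See Appendix \ref{app:B}.
\end{proof}

\begin{rem}
Several hypotheses of \cite[Theorem 3.3]{AMG} are not needed here: the condition $\cQ(\Phi(\cdot,\cdot),\cdot)\in\mathrm{Li}(r_1,r_2)$, the restriction on $(v_0,w_0)$, the positivity of $\nu_\infty(x)f(x,t)$, the continuity of $t^+$, the boundedness of $f$ and the smoothness of the kernels. The argument of \cite{AMG} for the almost sure convergence does not use the mixing condition. This refinement is recovered in Remark \ref{rem:nomix}.
\end{rem}

\begin{rem}\label{rem:variance}
The variance printed in \cite{AMG} is \eqref{eq:sigma} without the factor $v_0^dw_0$, so the two agree when $v_0^dw_0=1$. The factor cannot be omitted in general. Indeed, replacing $\K_1$ by $2\K_1(2\,\cdot)$ and $w_0$ by $2w_0$ leaves the estimators unchanged but doubles $\tau_1^2$.
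\end{rem}

\subsection{Estimation of the jump rate}

Since $\lambda\circ\Phi=f/G$, the theorem yields \cite[Corollary 3.10]{AMG}, with the same correction.

\begin{cor}
In the setting of Theorem \ref{theo:main}, suppose that $\nu_\infty(x)f(x,t)>0$. Then $\widehat{\mathcal F}^n(x,t)/\widehat{\mathcal G}^n(x,t)$ converges almost surely to $\lambda(\Phi(x,t))$, and
$$n^{\frac{1-\alpha d-\beta}{2}}\left(\frac{\widehat{\mathcal F}^n(x,t)}{\widehat{\mathcal G}^n(x,t)}-\lambda(\Phi(x,t))\right)\stackrel{d}{\longrightarrow}\mathcal N\left(0,\frac{\tau_1^2\,\tau_d^2\,\lambda(\Phi(x,t))}{v_0^d\,w_0\,(1+\alpha d+\beta)\,\nu_\infty(x)G(x,t)}\right).$$
\end{cor}
\begin{proof}
The denominator converges almost surely to $\nu_\infty(x)G(x,t)>0$. Once it is positive, the error of the ratio equals $\big(\mathcal E_n^{(1)}-\lambda(\Phi(x,t))\,\mathcal E_n^{(2)}\big)/\widehat{\mathcal G}^n(x,t)$. Apply Theorem \ref{theo:main} and Slutsky's lemma.
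\end{proof}

\noindent
For fixed $v_0$ and $w_0$, the correction does not affect the selection rule of \cite{AMG}, which maximizes $\nu_\infty(x)G(x,t)$ among the pairs with a given value of $\Phi(x,t)$.

\appendix

\section{Ergodicity in $L^2$}
\label{app:A}

The limits in Theorem \ref{theo:main} do not depend on the starting point. By conditioning on $Z_0$ and dominated convergence, we may thus assume in both appendices that $Z_0=z_0$ is deterministic. The letter $C$ and the symbol $O$ stand for deterministic constants. They may depend on $z_0$ and on the data of the theorem, but never on a time index, a test function or a Fourier variable.

\begin{prop}\label{prop:forget}
For every bounded square integrable function $g:E\to\mathbb C$ and all integers $0\leq m\leq j$ with $j\geq1$,
$$\E\left|\,\E[g(Z_j)\,|\,\FF_m]-\int g\,\ud\nu_\infty\right|^2\leq C\rho^{\,j-m}\,\|g\|_2^2.$$
\end{prop}
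\begin{proof}
If $m=j$, the left-hand side is at most $4\|\cQ\|_\infty\|g\|_2^2$ by Remark \ref{rem:density}. Suppose that $r=j-m\geq1$.

For $z,z'\in E$, the function $h=\cP^r(z,\cdot)-\cP^r(z',\cdot)$ is $2L$-Lipschitz by Remark \ref{rem:density}. Applying Assumption \ref{hyp:mix} $r$ times to this function, we get
$$\|h\|_2^2=\cP^rh(z)-\cP^rh(z')\leq2L\rho^r|z-z'|.$$
Since $\cP^rg(z)-\cP^rg(z')=\int_E g(y)h(y)\,\ud y$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:twopoints}
|\cP^rg(z)-\cP^rg(z')|^2\leq2L\rho^r\|g\|_2^2\,\big(V(z)+V(z')\big),\qquad\text{where }V(z)=|z-z_0|.
\end{equation}
Assumption \ref{hyp:mix} also gives $\cP V\leq\cP V(z_0)+\rho V$. By induction, $\E V(Z_n)\leq c=\cP V(z_0)/(1-\rho)$ for all $n$. Applying Assumption \ref{hyp:ergo} to $V\wedge R$ and letting $R\to\infty$, we get $\int V\,\ud\nu_\infty\leq c$ as well.

Finally, $\E[g(Z_j)\,|\,\FF_m]=\cP^rg(Z_m)$ and $\int g\,\ud\nu_\infty=\int\cP^rg\,\ud\nu_\infty$. Integrating \eqref{eq:twopoints} against $\nu_m(\ud z)\,\nu_\infty(\ud z')$ and using Jensen's inequality in $z'$ yields the bound $4Lc\,\rho^r\|g\|_2^2$.
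\end{proof}

\section{Proof of Theorem \ref{theo:main}}
\label{app:B}

\subsection{Notation and plan of the proof}

Set $\gamma=\alpha d+\beta\in(0,1)$ and $k_j(z)=v_j^{-d}\,\K_d((z-x)/v_j)$. Each of the three estimators is the average of the variables
$$Y_j=k_j(Z_j)\,\ell_j(S_{j+1}),\qquad0\leq j<n.$$
Its claimed limit is $\theta=a\,\nu_\infty(x)$ and its claimed asymptotic variance is $\sigma^2$, according to the following table.
$$
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|ccc}
 & \ell_j(s) & a & \sigma^2\\ \hline
\widehat{\mathcal F}^n(x,t) & w_j^{-1}\K_1((s-t)/w_j) & f(x,t) & \Sigma_{11}\\
\widehat{\mathcal G}^n(x,t) & \mathbf 1_{\{s>t\}} & G(x,t) & 0\\
\widehat\nu_\infty^n(x) & 1 & 1 & 0
\end{array}
$$
We fix one row. Because $(x,t)\in\mathring F$, there is $j_0\geq1$ such that $B_d(x,\delta v_j)\times B_1(t,\delta w_j)\subset F$ for $j\geq j_0$. This product is open, so all its points $(z,s)$ satisfy $z\in E$ and $0<s<t^+(z)$. The first $j_0$ variables $Y_j$ are bounded, and deleting them changes the estimator by $O(1/n)$. From now on, all the indices in sums and products are at least $j_0$, and we study
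$$H_n=\sum_{j<n}Y_j\qquad\text{and}\qquad H_n^*=\sum_{j<n}Y_j^*,$$
where the $Y_j^*$ are independent and $Y_j^*$ has the law of $Y_j$. By Assumptions \ref{hyp:kernel},
\begin{equation}\label{eq:size}
0\leq Y_j\leq Cj^\gamma\qquad\text{and}\qquad\|k_j\|_2^2\leq Cj^{\alpha d}.
\end{equation}
We compute two moments of $Y_j$ in Appendix \ref{ss:moments}, compare $H_n$ with $H_n^*$ in Appendix \ref{ss:compare}, and conclude in Appendix \ref{ss:limit}.

\subsection{Moments}
\label{ss:moments}

Let $b_j(z)=\int\ell_j(s)\,\cS(z,\ud s)$, so that $\E[Y_j\,|\,\FF_j]=k_j(Z_j)b_j(Z_j)$. For $j\geq j_0$ and $k_j(z)\neq0$, the quantity $b_j(z)$ equals $\int\K_1(r)f(z,t+w_jr)\,\ud r$, $G(z,t)$ or $1$, depending on the row. By Assumptions \ref{hyp:reg},
\begin{equation}\label{eq:b}
b_j(z)=a+O(v_j+w_j)\qquad\text{uniformly on }\{k_j\neq0\}.
\end{equation}
Proposition \ref{prop:forget} with $m=0$ and the Lipschitz continuity of $\nu_\infty$ give
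$$\E\,k_j(Z_j)=\int\K_d(y)\,\nu_\infty(x+v_jy)\,\ud y+O\big(\rho^{j/2}j^{\alpha d/2}\big)=\nu_\infty(x)+O(v_j).$$
Since $k_j\geq0$, it follows that
\begin{equation}\label{eq:mean}
\E Y_j=\theta+O(v_j+w_j).
\end{equation}
By the definition of $\mathcal A$, we have $(1-\gamma)/2<\min(\alpha,\beta)<1$. Hence
\begin{equation}\label{eq:bias}
\frac{\E H_n}{n}-\theta=O\big(n^{-\min(\alpha,\beta)}\big)=o\big(n^{-(1-\gamma)/2}\big).
\end{equation}

In the first row, $v_j^dw_jY_j^2/(\tau_1^2\tau_d^2)$ is the variable $Y_j$ built on the kernels $\K_p^2/\tau_p^2$, which also satisfy Assumptions \ref{hyp:kernel}. By \eqref{eq:mean}, its mean tends to $\nu_\infty(x)f(x,t)$, while $v_j^dw_j=v_0^dw_0(j+1)^{-\gamma}$. In the other two rows, $\E Y_j^2\leq Cj^{\alpha d}\,\E Y_j=o(j^\gamma)$. In all cases, since $\E Y_j$ is bounded,
\begin{equation}\label{eq:var}
\frac{\E Y_j^2}{j^{\gamma}}\longrightarrow(1+\gamma)\,\sigma^2\qquad\text{and thus}\qquad\frac{\Var H_n^*}{n^{1+\gamma}}\longrightarrow\sigma^2.
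\end{equation}

\subsection{Comparison with the independent sum}
\label{ss:compare}

\begin{prop}\label{prop:compare}
For all $n\geq j_0$ and $u\in\R$,
$$\left|\E e^{\ii uH_n}-\E e^{\ii uH_n^*}\right|\leq C\,u^2\,n^{1+\gamma-\beta/2}.$$
\end{prop}
\begin{proof}
Let $\Delta_n=\E e^{\ii uH_n}-\E e^{\ii uH_n^*}$. Then $\Delta_{j_0}=0$ and
$$\Delta_{j+1}=\Delta_j\,\E e^{\ii uY_j}+\Cov\big(e^{\ii uH_j},e^{\ii uY_j}\big).$$
Moreover, $e^{\ii uH_j}=1+\sum_{m<j}U_m$, where $U_m=e^{\ii uH_{m+1}}-e^{\ii uH_m}$. Therefore
\begin{equation}\label{eq:telescope}
|\Delta_n|\leq\sum_{m<j<n}\left|\Cov\big(U_m,e^{\ii uY_j}-1\big)\right|.
\end{equation}
The variable $U_m$ is $\FF_{m+1}$-measurable and $|U_m|\leq|u|Y_m$, so $\E|U_m|^2\leq Cu^2n^\gamma$ by \eqref{eq:var}. Next,
$$\E\big[e^{\ii uY_j}-1\,\big|\,\FF_j\big]=g_j(Z_j),\qquad\text{where }g_j(z)=\int\big(e^{\ii uk_j(z)\ell_j(s)}-1\big)\,\cS(z,\ud s).$$
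We have $|g_j|\leq|u|k_jb_j$, so $\|g_j\|_2^2\leq Cu^2n^{\alpha d}$ by \eqref{eq:size} and \eqref{eq:b}.

A covariance in \eqref{eq:telescope} is unchanged if its second argument is conditioned on $\FF_{m+1}\subset\FF_j$ and shifted by a constant. By the Cauchy--Schwarz inequality and Proposition \ref{prop:forget}, its modulus is thus
$$\left|\Cov\left(U_m,\ \E[g_j(Z_j)\,|\,\FF_{m+1}]-\int g_j\,\ud\nu_\infty\right)\right|\leq C\,u^2\,n^{(\gamma+\alpha d)/2}\,\rho^{(j-m-1)/2}.$$
We sum the geometric series in $j$, then sum over $m<n$, and note that $(\gamma+\alpha d)/2=\gamma-\beta/2$.
\end{proof}

\subsection{Limit theorems}
\label{ss:limit}

\paragraph{Law of large numbers.} For fixed $n$, the variables $H_n$ and $H_n^*$ are bounded and have the same mean. Dividing the inequality of Proposition \ref{prop:compare} by $u^2$ and letting $u\to0$ gives
$$|\Var H_n-\Var H_n^*|\leq Cn^{1+\gamma-\beta/2}.$$
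By \eqref{eq:var}, $\Var(H_n/n)=O(n^{\gamma-1})$. These variances are summable along $n_r=r^q$, where $q$ is an integer larger than $1/(1-\gamma)$. Chebyshev's inequality, the Borel--Cantelli lemma and \eqref{eq:bias} show that $H_{n_r}/n_r\to\theta$ almost surely. As the $Y_j$ are nonnegative,
\begin{equation}\label{eq:sandwich}
\frac{H_{n_r}}{n_{r+1}}\leq\frac{H_n}{n}\leq\frac{H_{n_{r+1}}}{n_r}\qquad\text{for }n_r\leq n\leq n_{r+1}.
\end{equation}
Since $n_{r+1}/n_r\to1$, we conclude that $H_n/n\to\theta$ almost surely.

\paragraph{Central limit theorem.} Let $s_n=n^{(1+\gamma)/2}$. The independent centered variables $(Y_j^*-\E Y_j)/s_n$, $j_0\leq j<n$, are bounded by $Cn^{(\gamma-1)/2}\to0$ by \eqref{eq:size}, and the sum of their variances tends to $\sigma^2$ by \eqref{eq:var}. By Lindeberg's theorem, or Chebyshev's inequality if $\sigma^2=0$, their sum $(H_n^*-\E H_n)/s_n$ converges in distribution to $\mathcal N(0,\sigma^2)$. Proposition \ref{prop:compare}, applied at $u/s_n$, shows that the characteristic functions of $(H_n-\E H_n)/s_n$ and $(H_n^*-\E H_n)/s_n$ differ at $u$ by at most $Cu^2n^{-\beta/2}$. By L\'evy's theorem and \eqref{eq:bias},
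$$n^{\frac{1-\gamma}{2}}\left(\frac{H_n}{n}-\theta\right)=\frac{H_n-\E H_n}{s_n}+o(1)\stackrel{d}{\longrightarrow}\mathcal N(0,\sigma^2).$$
In the last two rows of the table the limit is the constant $0$. Slutsky's lemma gives the joint convergence, and Theorem \ref{theo:main} is proved.\hfill$\Box$

\begin{rem}\label{rem:nomix}
The almost sure convergence remains true without Assumption \ref{hyp:mix}. To see this, we center $Y_j$ conditionally, as in \cite{Aza,AMG}. By \eqref{eq:b} and Remark \ref{rem:density}, which do not use that assumption,
$$\E[Y_j\,|\,\FF_{j-1}]=\int_Ek_j(y)\,b_j(y)\,\cP(Z_{j-1},y)\,\ud y=a\,\cP(Z_{j-1},x)+O(v_j+w_j).$$
In particular $\E Y_j^2\leq Cj^\gamma\,\E Y_j=O(j^\gamma)$. The variables $D_j=Y_j-\E[Y_j\,|\,\FF_{j-1}]$ are orthogonal at distance two or more, so $\E(\sum_{j<n}D_j)^2=O(n^{1+\gamma})$. As above, $n^{-1}\sum_{j<n}D_j\to0$ almost surely along $(n_r)$. In view of \eqref{eq:sandwich}, it remains to show that the shift-invariant event $A=\{n^{-1}\sum_{j<n}\cP(Z_{j-1},x)\to\nu_\infty(x)\}$ has probability one. By Assumption \ref{hyp:ergo}, the chain started from $\nu_\infty$ is stationary and mixing, so $\prob_{\nu_\infty}(A)=1$ by Birkhoff's theorem. The same assumption gives $\prob_{z_0}(A)=\int\prob_y(A)\,\nu_n(\ud y)\to\prob_{\nu_\infty}(A)=1$.
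\end{rem}

\end{document}
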